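# Generalized Hopfield Models Are Universal for Storing Semantically Correlated Patterns in Energy Valleys

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, storage capacity, correlated patterns, local learning rules, Markov random fields

**AMS Subject Classification:** 82C32, 60K35, 60E15

## Abstract

We study $M$ binary patterns whose entries are i.i.d. from neuron to neuron but have an arbitrary, known joint law across the patterns. Patterns count as stored if they lie in energy valleys of fixed relative width and depth, a scale-free form of Newman's notion.

We prove that if some large pairwise network, with any couplings, can store the patterns, then one of Löwe's generalized Hopfield models stores them on $O(M)$ neurons. Its valleys have the same outer radius and a smaller, but fixed, inner radius and depth. Hence the capacity of every infinite sequence of such patterns is either bounded or at least linear. We also prove that locality costs only a constant factor: a law that unrestricted networks can store on $n\ge\log_2M$ neurons, $n$ large, is stored by a local rule on $O(n)$ neurons, with an arbitrarily small loss in the valley parameters.

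As applications we answer both parts of a question of Löwe. The inverse covariance model has linear capacity for every law of finite energy, in particular for the Ising model in every dimension and at every positive temperature. Decay of correlations, on the other hand, does not suffice for any network. Finally, Gaussian random-feature patterns can be stored at linear load if their latent dimension is at least a power of $M$, and by no network if it is $M^{o(1)}$.

## 1 Introduction

The Hopfield model [FP77], [Ho82] is the basic mathematical model of an associative memory. Given patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$, one looks for couplings $J_{ij}$ such that the patterns can be recovered by descending the Hamiltonian

$$H_J(\sigma)=-\sum_{i\neq j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^N. \tag{1}$$

The standard model uses Hebb's rule $J_{ij}=\frac1{2N}\sum_\mu\xi_i^\mu\xi_j^\mu$. For independent fair patterns there are two classical results. If each pattern has to be a fixed point of the map $T$ given by

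$$T_i(\sigma)=\operatorname{sgn}\sum_{j\ne i}J_{ij}\sigma_j,$$

then the capacity is of order $N/\log N$ [MPRV87]. Newman [N88] asked instead for an energy barrier,

$$H_J(\sigma)\ge H_J(\xi^\nu)+\varepsilon N\quad\text{whenever } d(\sigma,\xi^\nu)=\lfloor\delta N\rfloor, \tag{2}$$

where $d$ is the Hamming distance. He proved that $\alpha N$ patterns can be stored in this sense, and his constant was improved in [Lou94] and [T98].

Patterns are called *semantically correlated* if the columns $\xi_i=(\xi_i^1,\dots,\xi_i^M)$ are i.i.d. but have dependent entries. Hebb's rule is sensitive to such correlations [Lö98]. The usual remedies are the pseudo-inverse rule [PGD85], [KS87] and optimized couplings [G88]. Neither is *local*, where locality means that $J_{ij}$ is a function of $\xi_i$ and $\xi_j$ alone. (Iterative schemes such as [DO87] are local only in a weaker sense, because they use the total field at a neuron.)

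Löwe [Lö99] proposed a class of local rules, the *generalized Hopfield models*

$$J_{ij}=\frac1{2N}\,\xi_i\cdot G\xi_j, \tag{3}$$

where the *geometry* $G$ is a deterministic positive semi-definite matrix. He treated columns given by a symmetric two-state Markov chain, with $G$ the inverse covariance matrix, and argued that the models (3) are the proper counterpart of the standard model for correlated data. His work raises three questions.

1. Does the construction work beyond Markov chains? Remark 3.3 of [Lö99] asks this for Markov random fields in higher dimensions, and for laws that are only assumed to have exponentially decaying correlations.
2. Is the class (3) large enough, or are there sources that other networks can store but no generalized Hopfield model stores at linear load?
3. How much is lost by insisting on locality?

The other work on correlated patterns that we know of treats particular sources. There are rigorous results for Hebb's rule in [LV05]. Modified pseudo-inverse rules are studied in [DDT92], and the inverse covariance rule is analyzed by the replica method for clustered patterns in [BDFMO26]. Hebb's rule is studied for noisy copies of archetypes in [S26] and for random-feature patterns in [NLPLM23].

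We answer the three questions for storage in energy valleys. Since we compare arbitrary Hamiltonians, we use a form of (2) that is normalized by the total energy range and is stable under a few errors in the pattern (Definition 2.1). Up to a change of constants it agrees with (2) for couplings of bounded operator norm. As in [Lö99], our rules may depend on the law of the columns.

The two main theorems hold for every such law. Theorem 2.2 says that if the patterns can be stored on some large number of neurons, then a generalized Hopfield model stores them at linear load, in valleys that may be shallower by a fixed factor. The original network may be arbitrarily large compared with $M$, and its couplings may be optimized with full knowledge of all patterns. Theorem 2.4 says that a local rule needs only a constant factor more neurons than the best network on $n$ neurons, provided that $M\le2^n$. The remaining theorems decide which sources can be stored in several cases, including those of Question 1.

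We do not compute moment generating functions, which was the obstacle noted in [Lö99]. We average a given network into a bounded operator on a space of functions of one column, modify this operator, and sample a new network from it. The averaging is a conditional expectation of the kind used for U-statistics [H48]. The sampling rests on the approximation of zonoids by zonotopes [BLM89], and is related to the sampling of dense optimization problems [AFKK03], [RV07].

Section 2 contains the definitions and the results. Section 3 contains the proofs.

## 2 The Setup and Statement of the Results

Let $\pi$ be a probability measure on $\Omega=\{-1,1\}^M$, and let the columns $\xi_1,\xi_2,\dots$ be i.i.d. with law $\pi$. On $N$ neurons the patterns are $\xi^\nu=(\xi^\nu_i)_{i\le N}$. We put

$$C_{\mu\nu}=\mathbb E\,\xi_1^\mu\xi_1^\nu .$$

For unbiased patterns this is the covariance matrix, but we do not assume that the patterns are unbiased.

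A *network* is a real symmetric $N\times N$ matrix $J$ with zero diagonal. A *local rule* is given by a deterministic symmetric function $k$ on $\Omega^2$ through $J_{ij}=k(\xi_i,\xi_j)/N$ for $i\ne j$. The generalized Hopfield model (3) is the case $k(x,y)=\frac12x\cdot Gy$.

**Definition 2.1** Let $0<\rho<\delta<1/2$ and $0<\varepsilon\le1$. A network $J$ *$(\rho,\delta,\varepsilon)$-stores* the patterns if

$$\max H_J-\min H_J\le N \tag{4}$$

and, for every $\nu$,

$$H_J(\sigma)\ge H_J(\tau)+\varepsilon N\quad\text{whenever } d(\tau,\xi^\nu)\le\rho N\text{ and } d(\sigma,\xi^\nu)=\lfloor\delta N\rfloor. \tag{5}$$

The law $\pi$ is *$(\rho,\delta,\varepsilon)$-storable on $n$ neurons* if, with probability at least $e^{-\sqrt n}$, there exists a network on $n$ neurons that $(\rho,\delta,\varepsilon)$-stores the patterns.

Condition (4) only fixes the unit of energy. By (5), a single-spin dynamics that never raises the energy and starts within distance $\rho N$ of a pattern stays within distance $\delta N$ of it forever.

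Clearly (5) implies (2). Conversely, suppose that $J$ has operator norm at most $L$. Then its energy range is at most $2LN$, and $|H_J(\tau)-H_J(\xi^\nu)|\le4L\sqrt\rho\,N$ for $\tau$ as in (5). So (2) implies (4) and (5) for a multiple of $J$ and suitable constants. This covers the pseudo-inverse rule, and Hebb's rule with independent fair patterns at linear load.

Our first result is the universality of the generalized Hopfield models.

**Theorem 2.2** *Fix $\rho,\delta,\varepsilon$ and a noise level $0\le q<1/2$. There are $n_0$ and $\alpha,\rho',\varepsilon'>0$, depending only on these four numbers, with the following property. Let $M$ and $\pi$ be arbitrary, and suppose that $\pi$ is $(\rho,\delta,\varepsilon)$-storable on $n$ neurons for some $n\ge n_0$. Then there is a geometry $G$ such that for every $N\ge M/\alpha$ the generalized Hopfield model (3) satisfies the following.*

1. *With probability at least $1-e^{-\sqrt N}$ it $(\rho',\delta,\varepsilon')$-stores the patterns.*
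2. *Fix $\nu$, and obtain $\tau$ from $\xi^\nu$ by flipping each spin independently with probability $q$. Then $d(T\tau,\xi^\nu)\le\rho'N$ with probability at least $1-e^{-\sqrt N}$.*

No relation between $n$ and $M$ is assumed. The second assertion shows that the model works as an associative memory: one parallel step brings a noisy cue into the valley. The geometry that we construct is a small perturbation of $C^{-1}$, after the small eigenvalues of $C$ have been discarded.

It follows that there are no intermediate capacities such as $\sqrt N$ or $N/\log N$.

**Corollary 2.3** *Let the columns be i.i.d. with an arbitrary law on $\{-1,1\}^{\mathbb N}$, and fix $0<\delta<1/2$. Exactly one of the following holds.*

1. *(Bounded capacity.) For all $\rho,\varepsilon$ there is an $M_0$ such that almost surely, for all large $N$, no network $(\rho,\delta,\varepsilon)$-stores the first $M_0$ patterns.*
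2. *(At least linear capacity.) There are $\rho,\varepsilon,\alpha>0$ and geometries $G_N$ such that almost surely, for all large $N$, the model (3) with geometry $G_N$ $(\rho,\delta,\varepsilon)$-stores the first $\lfloor\alpha N\rfloor$ patterns.*

Strongly correlated patterns may be storable on far fewer than $M$ neurons. The next theorem covers this case too, and it almost preserves the parameters.

**Theorem 2.4** *Fix $\rho,\delta,\varepsilon$ and $0<\theta<\min(\rho,\varepsilon)$. There are $n_0$ and $\Lambda$, depending only on these four numbers, with the following property. Suppose that $n\ge n_0$, that $M\le2^n$, and that $\pi$ is $(\rho,\delta,\varepsilon)$-storable on $n$ neurons. Then there is a local rule that, for every $N\ge\Lambda n$, $(\rho-\theta,\delta,\varepsilon-\theta)$-stores the patterns on $N$ neurons with probability at least $1-e^{-\sqrt N}$.*

We turn to the question of which laws are storable. We say that $\pi$ has *finite energy $\eta$*, where $0<\eta\le1/2$, if almost surely

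$$\eta\le\pi\big(x^\nu=1\mid x^\mu,\ \mu\ne\nu\big)\le1-\eta\qquad\text{for all }\nu. \tag{6}$$

Such a law has full support, so $C$ is invertible. Condition (6) involves no mixing and no stationarity. It holds, with $\eta$ independent of the volume, for the Ising model on $\mathbb Z^d$ with any external field, any boundary condition and any positive temperature, including the critical one.

**Theorem 2.5** *Let $\pi$ have finite energy $\eta$ and let $0<\delta\le\eta/8$. The following hold, with limits as $N\to\infty$ taken uniformly in $M$ and $\pi$.*

1. *There is an $\alpha=\alpha(\eta,\delta)>0$ such that for $M\le\alpha N$ the model (3) with $G=C^{-1}$ $(\eta\delta/100,\delta,\eta\delta/100)$-stores the patterns with probability tending to one.*
2. *The linear order is optimal. If $M\ge40\rho^{-2}\log(1+4/\varepsilon)\,N$, then with probability tending to one no network $(\rho,\delta,\varepsilon)$-stores the patterns.*
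3. *Suppose in addition that $\pi$ is a Markov random field on a graph with degrees at most $\Delta$. Then the first assertion holds with probability at least $1-e^{-\sqrt N}$, for some $\alpha=\alpha(\eta,\delta,\Delta)>0$. Moreover, if $N\ge6$ and*
$$M\le\frac{\eta N}{7(\Delta+1)\log N},$$
*then all patterns are fixed points of $T$ in this model with probability at least $1-N^{-3/2}$.*

This answers Löwe's question affirmatively for Markov random fields. For decaying correlations the answer is negative, even when the correlations vanish.

**Theorem 2.6**

1. *There is a three-wise independent sequence of fair signs for which the capacity is bounded, in the sense of Corollary 2.3, for every $\delta$.*
2. *For every $\delta<1/3$ there are $\rho,\varepsilon,\alpha>0$ with the following property. If the entries of a column are four-wise independent fair signs and $M\le\alpha N$, then the standard Hopfield model $(\rho,\delta,\varepsilon)$-stores the patterns with probability at least $1-e^{-\sqrt N}$.*

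Our last application is the hidden manifold, or random-feature, model [GMKZ20], [NLPLM23], which we take with Gaussian features. Let $z^1,\dots,z^M$ be uniform on the unit sphere of $\mathbb R^D$ and let $g_1,g_2,\dots$ be standard Gaussian vectors in $\mathbb R^D$, all independent. Put

$$\xi_i^\mu=\operatorname{sgn}(g_i\cdot z^\mu). \tag{7}$$

Given the latent vectors $z^\mu$, the columns are i.i.d. We take $\pi$ and $C$ conditionally, so that the geometry depends on the latent vectors. For Hebb's rule, the replica calculation in [NLPLM23] predicts that the critical load tends to zero with $D/N$.

**Theorem 2.7** *Consider the patterns (7), with $M\to\infty$ and $D=D(M)\ge2$.*

1. *For every $a>0$ there are $\rho,\delta,\varepsilon,\alpha>0$ such that, if $D\ge M^a$ and $N\ge M/\alpha$, the model (3) with $G=C^{-1}$ $(\rho,\delta,\varepsilon)$-stores the patterns with probability tending to one.*
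2. *If $\log D/\log M\to0$, then for all $\rho,\delta,\varepsilon$ and every sequence $N=N(M)\to\infty$, the probability that some network $(\rho,\delta,\varepsilon)$-stores the patterns tends to zero.*

## 3 Proofs

We first show how to pass from a network to an operator (Proposition 3.2) and from an operator to a local rule (Proposition 3.4). The theorems are then derived from these two steps. Besides the inequalities of Hoeffding and Bernstein, we use the following known facts.

**(A)** [T95] For a product measure on a product of $n$ finite sets, a set $\mathcal A$ and $y>0$,
$$\mathbb P(\mathcal A)\,\mathbb P\big(d(\cdot,\mathcal A)\ge y\big)\le e^{-y^2/(4n)},$$
where $d$ counts differing coordinates.

**(B)** (Grothendieck's factorization theorem, see [P12].) If $|\sum a_{ij}u_iv_j|\le1$ for all $u,v\in[-1,1]^n$, then there are probability vectors $w,w'$ such that for all $u,v\in\mathbb R^n$
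$$\Big|\sum a_{ij}u_iv_j\Big|\le2\Big(\sum w_iu_i^2\Big)^{1/2}\Big(\sum w'_jv_j^2\Big)^{1/2}.$$

**(C)** (Symmetrization and contraction, see [BLM13, Chapter 11].) Let $X_1,\dots,X_N$ be i.i.d. with values in a finite set, let $\mathcal F$ be a bounded class of functions, and let $\epsilon_i$ be independent fair signs. Then
$$\mathbb E\sup_{f\in\mathcal F}\Big(\frac1N\sum_i|f(X_i)|-\mathbb E|f|\Big)\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\epsilon_if(X_i).$$

**(D)** (Bousquet's inequality [Bo02].) In the setting of (C), suppose that $\mathbb Ef=0$, $|f|\le b_0$ and $\mathbb Ef^2\le v$ for all $f\in\mathcal F$. Then $W=\sup_f\frac1N\sum_if(X_i)$ satisfies, with probability at least $1-e^{-y}$,
$$W\le2\,\mathbb EW+\sqrt{2vy/N}+4b_0y/(3N).$$

We write $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

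Let $x^\nu$ be the $\nu$-th coordinate function on $\Omega$, and let $\mathcal S$ be the set of functions $s:\Omega\to[-1,1]$. One should think of $s(x)$ as the mean spin of the neurons whose column is $x$. For $s\in\mathcal S$ put

$$d_\nu(s)=\tfrac12\mathbb E|s-x^\nu|=\tfrac12\big(1-\langle s,x^\nu\rangle\big),$$

so that $\|s-x^\nu\|^2\le4d_\nu(s)$. For a symmetric operator $K$ on $L^2(\pi)$ put $Q_K(s)=\langle s,Ks\rangle$ and $\operatorname{osc}K=\sup_{\mathcal S}Q_K-\inf_{\mathcal S}Q_K$. We say that $K$ *has $(\rho,\delta,\varepsilon)$-valleys* if for all $\nu$ and all $s,t\in\mathcal S$,

$$Q_K(t)-Q_K(s)\ge\varepsilon\quad\text{whenever } d_\nu(t)\le\rho\text{ and }d_\nu(s)=\delta.$$

We begin by extending (5) to fractional spins.

**Lemma 3.1** *Suppose that $J$ $(\rho,\delta,\varepsilon)$-stores $\zeta^1,\dots,\zeta^M\in\{-1,1\}^n$. For $u\in[-1,1]^n$ put*
$$F(u)=\frac1n\,u\cdot Ju,\qquad \bar d_\nu(u)=\frac1{2n}\sum_i|u_i-\zeta_i^\nu|.$$
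*Then the following hold for $u,v\in[-1,1]^n$.*

1. *$|F(u)-F(v)|\le1$ and $|u\cdot Jv|\le n$.*
2. *Let $0<\kappa\le1/4$ and $n\ge\kappa^{-3}$. If $\bar d_\nu(u)\le\rho-\kappa$ and $|\bar d_\nu(v)-\delta|\le2\kappa$, then $F(u)-F(v)\ge\varepsilon-25\kappa/\delta$.*

**Proof:** Let $\hat u\in\{-1,1\}^n$ be a random vector with independent coordinates and mean $u$. Since $J$ has zero diagonal, $\mathbb EF(\hat u)=F(u)$. The first assertion follows from (4) and the identity $\frac1nu\cdot Jv=F(\frac{u+v}2)-F(\frac{u-v}2)$.

For the second, put $l_0=\lfloor\delta n\rfloor$, and let $F_*$ be the maximum of $F$ on the Hamming sphere of radius $l_0$ around $\zeta^\nu$. We claim that every $\sigma\in\{-1,1\}^n$ at distance $l$ from $\zeta^\nu$ satisfies

$$F(\sigma)\le F_*+\frac{8|l-l_0|}{\delta n}. \tag{8}$$

If $l>l_0$, let $U$ be the set of sites where $\sigma$ and $\zeta^\nu$ differ. If $l<l_0$, let $U$ be the set where they agree. In both cases $|U|\ge\delta n$. Flipping a uniformly chosen subset of $U$ of size $|l-l_0|$ gives a point $\sigma'$ on the sphere. A given site of $U$ is flipped with probability $p=|l-l_0|/|U|$, and exactly one of two given sites of $U$ is flipped with some probability $p'\le2p$. Hence

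$$F(\sigma)-\mathbb EF(\sigma')=2p'F(\sigma1_U)+\frac{4p}n(\sigma1_U)\cdot J(\sigma1_{U^c})\le8p,$$

which proves (8).

The variable $d(\hat v,\zeta^\nu)/n$ has mean $\bar d_\nu(v)$ and variance at most $1/(4n)$. So (8) gives

$$F(v)\le F_*+\frac8\delta\Big(2\kappa+\frac1n+\frac1{2\sqrt n}\Big)\le F_*+\frac{24\kappa}\delta .$$

By Chebyshev's inequality, $d(\hat u,\zeta^\nu)\le\rho n$ except with probability $1/(4\kappa^2n)\le\kappa$. When this bound holds, $F(\hat u)\ge F_*+\varepsilon$ by (5). Otherwise we still have $F(\hat u)\ge F(\zeta^\nu)-1\ge F_*+\varepsilon-1$. Thus $F(u)\ge F_*+\varepsilon-\kappa$. $\square$

**Proposition 3.2** *Let $0<\kappa<\rho/3$. There is an $n_0(\kappa)$ such that, if $\pi$ is $(\rho,\delta,\varepsilon)$-storable on $n\ge n_0$ neurons, then some symmetric operator $K$ has $(\rho-3\kappa,\delta,\varepsilon-26\kappa/\delta)$-valleys and satisfies*

$$\operatorname{osc}K\le1,\qquad\|K\|\le4/\kappa,\qquad\|K\|_{HS}^2\le(4/\kappa)^2n.$$

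**Proof:** Let $\mathcal A\subset\Omega^n$ be the set of arrays that some network $(\rho,\delta,\varepsilon)$-stores. Call an array $\xi\in\Omega^n$ *good* if it differs from some $\zeta\in\mathcal A$ in at most $\kappa n$ columns. By (A), $\xi$ is good except with probability $e^{\sqrt n-\kappa^2n/4}$.

For each good $\xi$ choose such a $\zeta$ and a network $J$ that stores $\zeta$. By Lemma 3.1 we may apply (B) to $J/n$. Let $B$ be the set of sites $i$ at which $\xi_i\ne\zeta_i$ or $\max(w_i,w_i')>2/(\kappa n)$. Then $|B|\le2\kappa n$. Let $\tilde J(\xi)$ be $J$ with the rows and columns in $B$ replaced by zero. If $\xi$ is not good, put $\tilde J(\xi)=0$. In all cases (B) gives $\|\tilde J\|\le4/\kappa$, and therefore $\sum_{i,j}\tilde J_{ij}^2\le(4/\kappa)^2n$.

Define $K$ by

$$\langle f,Kg\rangle=\mathbb E\,\frac1n\sum_{i\ne j}\tilde J_{ij}(\xi)f(\xi_i)g(\xi_j).$$

This operator is symmetric, and $\|K\|\le4/\kappa$ by the Cauchy–Schwarz inequality. Its kernel with respect to $\pi$ is

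$$k(x,y)=\frac1n\sum_{i\ne j}\mathbb E\big[\tilde J_{ij}\mid\xi_i=x,\ \xi_j=y\big].$$

The Cauchy–Schwarz and Jensen inequalities give $\|K\|_{HS}^2\le\sum_{i\ne j}\mathbb E\tilde J_{ij}^2\le(4/\kappa)^2n$.

Let $s,t\in\mathcal S$. For good $\xi$ put $u_i=t(\xi_i)1_{i\notin B}$ and $v_i=s(\xi_i)1_{i\notin B}$. In the notation of Lemma 3.1,

$$Q_K(t)-Q_K(s)=\mathbb E\big[(F(u)-F(v))\,1_{\xi\text{ good}}\big]. \tag{9}$$

The integrand lies in $[-1,1]$, so $\operatorname{osc}K\le1$.

Now suppose that $d_\nu(t)\le\rho-3\kappa$ and $d_\nu(s)=\delta$. Consider the event that $\xi$ is good and that both $\frac1{2n}\sum_i|t(\xi_i)-\xi_i^\nu|$ and $\frac1{2n}\sum_i|s(\xi_i)-\xi_i^\nu|$ are within $\kappa$ of their means. By Chebyshev's inequality it has probability at least $1-\kappa$ once $n\ge n_0(\kappa)$. The two averages differ from $\bar d_\nu(u)$ and $\bar d_\nu(v)$ by at most $|B|/(2n)\le\kappa$. On this event Lemma 3.1 therefore gives $F(u)-F(v)\ge\varepsilon-25\kappa/\delta$. The complementary event costs at most $2\kappa\le\kappa/\delta$ in (9). $\square$

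For the converse direction, call $\psi:\Omega\to\mathbb R^r$ a *feature map with bound $b\ge1$* if

$$|\psi|\le b\qquad\text{and}\qquad\mathbb E(a\cdot\psi)^2\le|a|^2\quad\text{for all }a\in\mathbb R^r.$$

Then $\mathbb E|\psi|^2\le r$, and $|\mathbb E[s\psi]|\le1$ for $s\in\mathcal S$. For $\sigma\in\{-1,1\}^N$ put

$$m(\sigma)=\frac1N\sum_i\sigma_i\psi(\xi_i).$$

The next lemma says that, as far as the features can tell, every spin configuration looks like an element of $\mathcal S$.

**Lemma 3.3** *Let $0<\kappa\le1$ and $c=\kappa^2/200$, and suppose that $r+\log(2M)\le cN$. With probability at least $1-e^{-cN/b}$,*

$$W:=\sup_{\nu,\ |a|\le1,\ |a_0|\le1}\Big(\frac1N\sum_i|a\cdot\psi(\xi_i)+a_0\xi_i^\nu|-\mathbb E|a\cdot\psi+a_0x^\nu|\Big)\le\kappa. \tag{10}$$

*On this event, for every $\nu$ and every $\sigma\in\{-1,1\}^N$ there is an $s\in\mathcal S$ with*

$$|m(\sigma)-\mathbb E[s\psi]|\le\kappa,\qquad|d_\nu(s)-d(\sigma,\xi^\nu)/N|\le\kappa. \tag{11}$$

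**Proof:** By (C) and the standard bound for a maximum of Rademacher sums,

$$\mathbb EW\le2\,\mathbb E\Big|\frac1N\sum_i\epsilon_i\psi(\xi_i)\Big|+2\,\mathbb E\max_\nu\Big|\frac1N\sum_i\epsilon_i\xi_i^\nu\Big|\le2\sqrt{\frac rN}+2\sqrt{\frac{2\log(2M)}N}\le\frac\kappa4 .$$

Now (10) follows from (D) with $b_0=2b$, $v=4$ and $y=cN/b$.

The set

$$\mathcal Z=\{(\mathbb E[s\psi],\mathbb E[sx^\nu]):s\in\mathcal S\}\subset\mathbb R^{r+1}$$

is compact and convex, with support function $h(a,a_0)=\mathbb E|a\cdot\psi+a_0x^\nu|$. The distance of the point $(m(\sigma),\frac1N\sum_i\sigma_i\xi_i^\nu)$ from $\mathcal Z$ therefore equals

$$\sup_{|(a,a_0)|\le1}\Big(\frac1N\sum_i\sigma_i\big(a\cdot\psi(\xi_i)+a_0\xi_i^\nu\big)-h(a,a_0)\Big)\le W.$$

This gives (11). $\square$

**Proposition 3.4** *Given $L\ge1$, $0<\delta<1/2$ and $0<\theta\le1$, there is a $c>0$ with the following property. Let $\psi:\Omega\to\mathbb R^r$ be a feature map with bound $b$, and let $A$ be a symmetric matrix with $\|A\|\le L$. Suppose that the operator $K$ with kernel $k(x,y)=\psi(x)\cdot A\psi(y)$ has $(\rho,\delta,\varepsilon)$-valleys, and that $r+\log(2M)\le cN$. Then, with probability at least $1-e^{-cN/b}$, the local rule $k$ satisfies (5) with parameters $(\rho-\theta,\delta,\varepsilon-\theta)$, and*

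$$\max H_J-\min H_J\le(\operatorname{osc}K+\theta)N.$$

**Proof:** Apply Lemma 3.3 with $\kappa=\theta\delta/(11L)$. Up to an additive constant, $-H_J(\sigma)/N=m(\sigma)\cdot Am(\sigma)$, while $Q_K(s)=\mathbb E[s\psi]\cdot A\,\mathbb E[s\psi]$. If $\sigma$ and $s$ are related by (11), these two quadratic expressions differ by at most $3L\kappa$. This proves the bound on the energy range.

If $d(\tau,\xi^\nu)\le(\rho-\theta)N$, then the function $t$ that (11) assigns to $\tau$ has $d_\nu(t)\le\rho$. If $d(\sigma,\xi^\nu)=\lfloor\delta N\rfloor$, then the function $s$ assigned to $\sigma$ has $|d_\nu(s)-\delta|\le2\kappa$. For a suitable sign and some $0\le\lambda\le2\kappa/\delta$, the function $s'=(1-\lambda)s\pm\lambda x^\nu\in\mathcal S$ has $d_\nu(s')=\delta$. Also $|Q_K(s)-Q_K(s')|\le4L\lambda$. Therefore

$$\frac{H_J(\sigma)-H_J(\tau)}N\ge Q_K(t)-Q_K(s')-6L\kappa-\frac{8L\kappa}\delta\ge\varepsilon-\theta.\qquad\square$$

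**Proof of Theorem 2.2:** Apply Proposition 3.2 with $\kappa=\min(\rho/4,\varepsilon\delta/52)$, and multiply the resulting operator by $\kappa/4$. This gives a symmetric operator $K_0$ with

$$\|K_0\|\le1,\qquad Q_{K_0}(x^\nu)-Q_{K_0}(s)\ge\gamma_0:=\kappa\varepsilon/8\quad\text{whenever }d_\nu(s)=\delta. \tag{12}$$

The kernel of $K_0$ need not be bilinear, and its rank may be huge. We repair both defects by compressing $K_0$ to the linear functions and adding a large multiple of the projection onto them. Near the linear functions the compression changes little. Away from them the projection supplies the barrier.

Put $\beta=\gamma_0/250$. Let $(u_l)$ be an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_l$. The functions

$$\psi_l(x)=\lambda_l^{-1/2}\,u_l\cdot x\qquad(\lambda_l\ge\beta^2)$$

are orthonormal in $L^2(\pi)$. They form a feature map $\psi$ with $r\le M$ and bound $b=\sqrt M/\beta$. Let $P$ be the orthogonal projection onto their span. For every $\nu$,

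$$\|x^\nu-Px^\nu\|^2=\sum_{l:\lambda_l<\beta^2}\lambda_lu_l(\nu)^2\le\beta^2. \tag{13}$$

Define

$$K=\tfrac12(P+\beta PK_0P).$$

Its kernel is $\psi(x)\cdot A\psi(y)$, where the eigenvalues of $A$ lie between $(1-\beta)/2$ and $(1+\beta)/2$. Since $\psi$ is linear, this kernel equals $\frac12x\cdot Gy$ for a positive semi-definite matrix $G$. This is our geometry.

Let $s\in\mathcal S$ and put $y=\|s-Ps\|$. Then $\|Ps\|^2\le1-y^2$ and $|Q_{K_0}(Ps)-Q_{K_0}(s)|\le2y$. Hence

$$2Q_K(s)\le1-y^2+\beta Q_{K_0}(s)+2\beta y\le1+\beta Q_{K_0}(s)+\beta^2. \tag{14}$$

Next let $t\in\mathcal S$ with $d_\nu(t)\le25\beta^2$. Then $\|t-x^\nu\|\le10\beta$ and $\|t\|^2\ge\langle t,x^\nu\rangle^2\ge1-100\beta^2$. By (13), both $\|t-Pt\|$ and $\|Pt-x^\nu\|$ are at most $11\beta$. So $\|Pt\|^2\ge1-221\beta^2$ and $Q_{K_0}(Pt)\ge Q_{K_0}(x^\nu)-22\beta$, which gives

$$2Q_K(t)\ge1+\beta Q_{K_0}(x^\nu)-243\beta^2. \tag{15}$$

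Since $\beta\gamma_0=250\beta^2$, it follows from (12), (14) and (15) that $K$ has $(25\beta^2,\delta,3\beta^2)$-valleys. Moreover $\operatorname{osc}K\le(1+\beta)/2$.

Apply Proposition 3.4 with $L=1$ and $\theta=\beta^2$. If $M\le\alpha N$, then $r+\log(2M)\le2\alpha N$ and $N/b\ge\beta\sqrt{N/\alpha}$. For small $\alpha$ this proves the first assertion, with $\rho'=24\beta^2$ and $\varepsilon'=2\beta^2$.

For the second assertion choose $\kappa_1>0$ with $\kappa_1+16\kappa_1/(1-2q)\le\beta^2$, and put

$$Y=m(\tau)-\mathbb E\,m(\tau)=m(\tau)-(1-2q)\,\mathbb E[x^\nu\psi].$$

The field $h_i=\sum_{j\ne i}J_{ij}\tau_j$ satisfies

$$\xi_i^\nu h_i\ge(1-2q)\,\xi_i^\nu\,(Kx^\nu)(\xi_i)-|\psi(\xi_i)\cdot AY|-b^2/N. \tag{16}$$

For small $\alpha$ we have $b^2/N<(1-2q)/8$, and each of the following three events fails with probability at most $\frac13e^{-\sqrt N}$.

- We have $|Y|\le\kappa_1$. This follows from $\mathbb E|Y|\le\sqrt{r/N}$ and (D), applied to the centered versions of the functions $(\xi_i,\tau_i)\mapsto\tau_i\,a\cdot\psi(\xi_i)$ with $|a|\le1$.
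- We have $\frac1N\sum_i|a\cdot\psi(\xi_i)|\le2|a|$ for all $a$. This follows from (10).
- At most $(16\beta^2+\kappa_1)N$ sites have $\xi_i^\nu(Kx^\nu)(\xi_i)<1/4$. Indeed $\|2Kx^\nu-x^\nu\|\le2\beta$, so each site has this property with probability at most $16\beta^2$, and Hoeffding's inequality applies.

On the first two events, at most $16\kappa_1N/(1-2q)$ sites have $|\psi(\xi_i)\cdot AY|>(1-2q)/8$. By (16), all but $17\beta^2N\le\rho'N$ sites then have $\xi_i^\nu h_i>0$. $\square$

**Proof of Corollary 2.3:** The two alternatives clearly exclude each other. Suppose that the first fails for some $\rho,\varepsilon$. By the Borel–Cantelli lemma, for every $M$ the probabilities that the first $M$ patterns can be stored on $n$ neurons are not summable in $n$. So they exceed $e^{-\sqrt n}$ for arbitrarily large $n$. Theorem 2.2 then applies to every $M$ with the same constants, and the Borel–Cantelli lemma gives the second alternative. $\square$

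**Proof of Theorem 2.4:** Apply Proposition 3.2 with $\kappa=\theta\delta/104$, and put $L=4/\kappa$. We obtain an operator $K$ with $(\rho-\theta/4,\delta,\varepsilon-\theta/4)$-valleys such that

$$\operatorname{osc}K\le1,\qquad\|K\|\le L,\qquad\|K\|_{HS}^2\le L^2n.$$

Put $\omega=\theta/16$. Let $e_1,\dots,e_r$ be orthonormal eigenfunctions of $K$ spanning the eigenspaces whose eigenvalues exceed $\omega$ in absolute value, and let $A$ be the diagonal matrix of these eigenvalues. The Hilbert–Schmidt bound gives $r\le L^2n/\omega^2$. Put

$$b=\frac{2L^2\sqrt n}{\omega^2},\qquad\Omega_0=\Big\{\sum_le_l^2\le b^2\Big\},\qquad\psi=(e_1,\dots,e_r)\,1_{\Omega_0}.$$

Then $\psi$ is a feature map with bound $b$, and $\pi(\Omega_0^c)\le(\omega/2L)^2$ by Markov's inequality.

Let $K'$ be the operator with kernel $\psi(x)\cdot A\psi(y)$, and let $s\in\mathcal S$. Discarding the small eigenvalues changes $Q_K(s)$ by at most $\omega$. Replacing $s$ by $s1_{\Omega_0}$ changes it by at most a further $2L\,\pi(\Omega_0^c)^{1/2}\le\omega$. Hence $|Q_{K'}-Q_K|\le2\omega$ on $\mathcal S$. It follows that $K'$ has $(\rho-\theta/4,\delta,\varepsilon-\theta/2)$-valleys and that $\operatorname{osc}K'\le1+\theta/4$.

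Apply Proposition 3.4 to $K'$, with $\theta/8$ in place of $\theta$. Since $M\le2^n$, both $r+\log(2M)$ and $b^2$ are at most a constant times $n$. So for large $\Lambda$ and $N\ge\Lambda n$ the proposition applies, and its failure probability is at most $e^{-\sqrt N}$. The resulting network has valleys of depth at least $(\varepsilon-5\theta/8)N$ and an energy range of at most $(1+3\theta/8)N$. Dividing the kernel by $1+3\theta/8$ gives the required rule. $\square$

For the geometry $C^{-1}$ there is a simple criterion. From now on, $P$ denotes the projection of $L^2(\pi)$ onto all linear functions $\ell=a\cdot x$. If $C$ is invertible, the kernel of $P/2$ is $\frac12x\cdot C^{-1}y$.

**Lemma 3.5** *Let $C$ be invertible and let $0<\gamma<1$. Suppose that*

$$\|P(x^\nu f)\|^2\le(1-\gamma)\delta\quad\text{for all }\nu\text{ and all }f:\Omega\to[0,1]\text{ with }\mathbb Ef=\delta. \tag{17}$$

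*Then $P/2$ has $(\gamma\delta/2,\delta,\gamma\delta)$-valleys. If moreover the eigenvalues of $C$ are at least $\lambda>0$, then there is an $\alpha=\alpha(\gamma,\delta,\lambda)>0$ such that for $M\le\alpha N$ the model (3) with $G=C^{-1}$ $(\gamma\delta/3,\delta,\gamma\delta/3)$-stores the patterns with probability at least $1-e^{-\sqrt N}$.*

**Proof:** If $d_\nu(s)=\delta$, then $s=x^\nu-2x^\nu f$ with $f$ as in (17). Hence

$$\|Ps\|^2=1-4\delta+4\|P(x^\nu f)\|^2\le1-4\gamma\delta.$$

If $d_\nu(t)\le\gamma\delta/2$, then $\|Pt\|^2\ge\langle t,x^\nu\rangle^2\ge1-2\gamma\delta$. This proves the first claim. The second follows from Proposition 3.4 with $\psi=C^{-1/2}x$, $A=\frac12\mathrm{Id}$, $b=\sqrt{M/\lambda}$ and $\theta=\gamma\delta/6$, because $\operatorname{osc}(P/2)\le1/2$. $\square$

**Proof of Theorem 2.5:** By (6), the conditional variance of $x^\nu$ given the other coordinates is at least $4\eta(1-\eta)\ge2\eta$. Therefore

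$$\|a\cdot x\|^2\ge2\eta\,a_\nu^2\qquad\text{for all }a\text{ and }\nu. \tag{18}$$

*First assertion.* We verify (17) with $\gamma=\eta/32$. Let $\ell=P(x^\nu f)=a\cdot x$. Then $\mathbb E[fx^\nu\ell]=\|\ell\|^2\le\delta$, and so

$$\delta-\|\ell\|^2=\mathbb E\big[f(1-x^\nu\ell)^2+(1-f)\ell^2\big]. \tag{19}$$

By (18) and $\delta\le\eta/8$ we have $|a_\nu|\le1/4$. The function $\ell'=\ell-a_\nu x^\nu$ does not depend on $x^\nu$. Let $B=\{|\ell'|\ge1/2\}$.

If $\pi(B)\le\delta/2$, then $\mathbb E[f1_{B^c}]\ge\delta/2$, and $|\ell|\le3/4$ on $B^c$. So (19) is at least $\delta/32$.

If $\pi(B)>\delta/2$, then by (6) the event $\{x^\nu\ell'\le-1/2\}$ has probability at least $\eta\delta/2$. On this event $x^\nu\ell\le-1/4$, so the integrand in (19) is at least $1/16$. Thus (19) is at least $\eta\delta/32$.

This proves (17). By Lemma 3.5, $P/2$ has $(\eta\delta/64,\delta,\eta\delta/32)$-valleys.

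Since $C$ may have small eigenvalues, we truncate $\psi=C^{-1/2}x$ before sampling. By (18) we have $(C^{-1})_{\nu\nu}\le1/(2\eta)$ for every $\nu$. So at most $\lambda M/(2\eta)$ eigenvalues of $C$ are smaller than a given $\lambda>0$. Their contribution to $|\psi|^2$ has expectation at most $\lambda M/(2\eta)$, while the other eigenvalues contribute at most $M/\lambda$. Markov's inequality gives

$$\pi\big(|\psi|^2>2M/\lambda\big)\le\lambda^2/(2\eta).$$

Take $\lambda=N^{-3/4}$ and $b^2=2N^{7/4}$. For $M\le N$ we get $\pi(|\psi|>b)\le N^{-3/2}/(2\eta)$. Replacing $\psi$ by $\psi1_{|\psi|\le b}$ therefore changes $Q_{P/2}$ by $o(1)$, uniformly on $\mathcal S$. It changes the network itself with probability at most $N^{-1/2}/(2\eta)$. Since $N/b\to\infty$, Proposition 3.4 applied to the truncated feature map proves the first assertion.

*Second assertion.* Fix a network $J$. Let $\mathcal V$ be the set of those $\zeta\in\{-1,1\}^N$ for which (5) holds with $\zeta$ in place of $\xi^\nu$ and $\varepsilon/2$ in place of $\varepsilon$. Then

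$$\big|d(\zeta,\zeta')-\lfloor\delta N\rfloor\big|>\rho N\qquad\text{for all }\zeta,\zeta'\in\mathcal V. \tag{20}$$

Otherwise there would be a $\tau$ within distance $\rho N$ of $\zeta$ on the sphere around $\zeta'$, and a $\tau'$ within distance $\rho N$ of $\zeta'$ on the sphere around $\zeta$. Each of the two would have higher energy than the other.

Given $\xi^1,\dots,\xi^{\nu-1}$, the pattern $\xi^\nu$ has a product law $\mathbb P'$, under which its $i$-th spin equals $1$ with some probability $p_i\in[\eta,1-\eta]$. Draw $\zeta$ from $\mathbb P'$. Obtain $\zeta'$ by independently resampling the $i$-th spin with probability $\delta/(2p_i(1-p_i))\le1$. Then $\zeta'$ also has law $\mathbb P'$, and $d(\zeta,\zeta')$ is binomial with parameters $N$ and $\delta$.

For large $N$, this distance is within $\rho N/3$ of $\lfloor\delta N\rfloor$ with probability at least $1/2$. In that case (20) shows that one of $\zeta,\zeta'$ has distance at least $\rho N/3$ from $\mathcal V$. Hence $\mathbb P'(d(\cdot,\mathcal V)\ge\rho N/3)\ge1/4$, and for large $N$ (A) gives

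$$\mathbb P'(\mathcal V)\le4e^{-\rho^2N/36}\le e^{-\rho^2N/40}.$$

So all $M$ patterns lie in $\mathcal V$ with probability at most $e^{-\rho^2NM/40}$.

The quantity $(\max H_J-\min H_J)/N$ is a norm on the space of networks, which has dimension less than $N^2/2$. Its unit ball has an $\varepsilon/2$-net with at most $(1+4/\varepsilon)^{N^2/2}$ elements. If some network $(\rho,\delta,\varepsilon)$-stores the patterns, then all patterns lie in the set $\mathcal V$ of some element of the net. Under our assumption on $M$ this has probability at most $(1+4/\varepsilon)^{-N^2/2}$.

*Third assertion.* The graph can be colored with $\Delta+1$ colors. So for every $a$ there is an independent set $U$ with $\sum_{\mu\in U}a_\mu^2\ge|a|^2/(\Delta+1)$. Given the spins outside $U$, the spins in $U$ are independent, each with variance at least $2\eta$. Hence the eigenvalues of $C$ are at least $\lambda=2\eta/(\Delta+1)$, and Lemma 3.5 gives the claim about valleys.

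For the fixed points put $\psi=C^{-1/2}x$ and $R=M/\lambda\ge1$, so that $|\psi|^2\le R$. Fix $i$ and $\nu$, and condition on $\xi_i$. The variables

$$X_j=\xi_i^\nu\xi_j^\nu\,\psi(\xi_i)\cdot\psi(\xi_j),\qquad j\ne i,$$

are i.i.d. with mean $\xi_i^\nu(Px^\nu)(\xi_i)=1$. Their variance is at most $R$, and $|X_j-1|\le2R$. By Bernstein's inequality, for $N\ge6$,

$$\mathbb P\Big(\sum_{j\ne i}X_j\le0\Big)\le\exp\Big(-\frac{3(N-1)}{10R}\Big)\le e^{-N/(4R)}\le N^{-7/2}.$$

A union bound over $i$ and $\nu$ completes the proof. $\square$

**Remark 3.6** Our constants depend on $\eta$. We do not use or recover the uniformity in the transition probability stated in [Lö99]. Some dependence of the valley parameters on $\eta$ is in fact unavoidable. If a long symmetric Markov chain changes sign with a positive probability less than $\rho$, then with probability tending to one some two of its patterns violate (20). In that case no network $(\rho,\delta,\varepsilon)$-stores them.

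**Proof of Theorem 2.6:** Let $\epsilon_0,\epsilon_1,\dots$ be independent fair signs, and put

$$x^\mu=\epsilon_0\prod_{j\in S_\mu}\epsilon_j,\qquad\text{where } S_\mu\subset\{1,2,\dots\}\text{ is defined by }\ \mu-1=\sum_{j\in S_\mu}2^{j-1}.$$

A product of one, two or three distinct $x^\mu$ has mean zero. So these signs are fair and three-wise independent.

Given $\rho$, take $M_0=2^l>1/\rho$. Divide the neurons into $M_0$ blocks according to their values of $(\epsilon_1,\dots,\epsilon_l)$. Almost surely, for large $N$, every block has fewer than $\rho N$ elements. Choose a union $U$ of whole blocks and a subset $B$ of one further block such that $|U|+|B|=\lfloor\delta N\rfloor$. Let $\tau^\nu$ be $\xi^\nu$ flipped on $B$, and let $\sigma^\nu$ be $\xi^\nu$ flipped on $U\cup B$.

If $i$ and $j$ lie in the same block, then $\sigma_i^\nu\sigma_j^\nu=\tau_i^\nu\tau_j^\nu$. If they lie in different blocks, then $\sum_{\nu\le M_0}\xi_i^\nu\xi_j^\nu=0$. Hence every network satisfies

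$$\sum_{\nu\le M_0}H_J(\sigma^\nu)=\sum_{\nu\le M_0}H_J(\tau^\nu),$$

which is incompatible with (5). This proves the first assertion.

For four-wise independent fair signs we have $C=\mathrm{Id}$, and $\mathbb E\ell^4\le3\|\ell\|^4$ for every linear $\ell$. For $f$ as in (17), Hölder's inequality gives $\mathbb E[f|\ell|]\le3^{1/4}\delta^{3/4}\|\ell\|$. So (17) holds with $\gamma=1-\sqrt{3\delta}$, and Lemma 3.5 gives the second assertion. $\square$

**Proof of Theorem 2.7:** We separate low and high polynomial degrees, as is customary for kernels in high dimension [GMMM21]. Identify $L^2(\pi)$ with the space of those functions of a standard Gaussian vector $g\in\mathbb R^D$ that depend only on the signs $x^\mu=\operatorname{sgn}(g\cdot z^\mu)$.

Let $w_j$ be the square of the $j$-th coefficient of $\operatorname{sgn}$ in the orthonormal Hermite basis, and put $\bar w_j=\sum_{i\ge j}w_i$. Then $\bar w_j\to0$. Also $\bar w_j>0$ for all $j$, because $\operatorname{sgn}$ is not a polynomial.

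*First assertion.* For $\mu\ne\nu$ we have $\mathbb P(|z^\mu\cdot z^\nu|>y)\le2e^{-Dy^2/2}$. So with probability tending to one, all these inner products are at most $M^{-a/3}$ in absolute value. Assume this, and fix an integer $j_0\ge6/a$. For $j\ge j_0$ and $M\ge2$, the matrix $((z^\mu\cdot z^\nu)^j)_{\mu,\nu}$ has its eigenvalues in $[1/2,2]$.

The component of $\ell=v\cdot x$ of Hermite degree $j$ has squared norm $w_j\sum_{\mu,\nu}v_\mu v_\nu(z^\mu\cdot z^\nu)^j$. Therefore $\|\ell\|^2\ge\bar w_{j_0}|v|^2/2$, so the eigenvalues of $C$ are at least $\bar w_{j_0}/2$.

Choose $l\ge j_0$ with $\bar w_l\le\bar w_{j_0}/16$, and split $\ell=\ell_{<l}+\ell_{\ge l}$ according to degree. Then

$$\|\ell_{\ge l}\|^2\le2\bar w_l|v|^2\le\|\ell\|^2/4.$$

By hypercontractivity [J97, Chapter 5], the $L^4$ norm of a Gaussian polynomial of degree at most $l$ is at most $3^{l/2}$ times its $L^2$ norm. For $f$ as in (17) it follows that

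$$\mathbb E[f|\ell|]\le\big(\tfrac12\delta^{1/2}+3^{l/2}\delta^{3/4}\big)\|\ell\|\le\tfrac34\delta^{1/2}\|\ell\|,$$

provided that $\delta$ is small in terms of $a$. So (17) holds with $\gamma=7/16$, and Lemma 3.5 applies.

*Second assertion.* Independently for each $\mu$, choose a unit vector $\tilde z^\mu$ uniformly among those at angle $\delta\cdot180^\circ$ from $z^\mu$. Put $s^\mu=\operatorname{sgn}(g\cdot\tilde z^\mu)$. Then $s^\mu\ne x^\mu$ with Gaussian probability $\delta$, and $\tilde z^\mu$ is again uniform on the sphere.

Let $\gamma_0$ be as in (12), and fix $l$ with $4\sqrt{\bar w_l}\le\gamma_0/2$. Consider the following operator on the Gaussian $L^2$ space:

$$Z=\frac1M\sum_\mu\big(x^\mu_{<l}\otimes x^\mu_{<l}-s^\mu_{<l}\otimes s^\mu_{<l}\big).$$

Its rank is at most $(D+1)^l$. The summands are independent and centered, with Hilbert–Schmidt norm at most $2$. Hence $\mathbb E\|Z\|_{HS}^2\le4/M$.

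Suppose that the latent vectors are such that $\pi$ is $(\rho,\delta,\varepsilon)$-storable on some $n\ge n_0$ neurons. Take $K_0$ from (12), and extend it by zero on the orthogonal complement of $L^2(\pi)$. The conditional expectation of $s^\mu$ given $x$ belongs to $\mathcal S$ and has $d_\mu=\delta$. So $Q_{K_0}(x^\mu)-Q_{K_0}(s^\mu)\ge\gamma_0$ for all $\mu$. Truncating both functions to degrees below $l$ changes this difference by at most $4\sqrt{\bar w_l}$. Averaging over $\mu$, we obtain

$$\gamma_0/2\le\operatorname{tr}(K_0Z)\le(D+1)^{l/2}\|Z\|_{HS}.$$

By Markov's inequality, such latent vectors have probability at most $16(D+1)^l/(\gamma_0^2M)$, which tends to zero. For all other latent vectors and all $N\ge n_0$, the conditional probability that some network stores the patterns is less than $e^{-\sqrt N}$. $\square$

**Remark 3.7** Theorems 2.2 and 2.4 are existence results. Their constants depend polynomially on the parameters, and we have not tried to optimize them. They concern energy valleys and make no claim about exact fixed points. We do not know whether the local rule of Theorem 2.4 can always be taken of the form (3) when $M$ is much larger than $n$. It would also be interesting to know what remains true when the columns are dependent, since both Proposition 3.2 and Lemma 3.3 use their independence.
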